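# Prediction Errors for Logistic and Ridge Regressions with Gaussian Predictors based on Fitted Values Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the prediction error of a penalized regression can be estimated from the responses and fitted values alone, without the predictor matrix. Throughout, the predictors are centred Gaussian with an unknown covariance of bounded norm, and their number is proportional to the sample size $M$. The answer is positive for logistic regression with any strongly convex penalty minimized at the origin and labels from any single-index rule. The variance in the cavity formula for leave-one-out cross validation is recovered by adjusting it until the corrected fitted values look Gaussian. The resulting estimator is uniformly consistent, and its error is $O(M^{-1/2})$ in probability when the generalization gap is bounded away from zero. We also prove two lower bounds, which hold even if the penalty is known. Without the restriction on the gap, no estimator based on fitted values has worst-case error $o(1/\ln M)$ over this logistic class. For ridge regression under Gaussian noise, no such estimator is consistent. If there are at least as many predictors as observations, none is even correct within a constant factor.

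## 1. Introduction

A statistical model is judged by how well it describes data that it has not seen. Information criteria [1] and cross validation [2] estimate this ability from the training data, and both use more than the fit itself. The former need a measure of model complexity, and the latter repeats the estimation.

The cavity method of statistical physics removes the repetition [3]. Sakata [4] used generalized approximate message passing (GAMP) to connect information criteria with leave-one-out cross validation (LOOCV) when the numbers of parameters and observations are comparable. The resulting estimator requires one fit and one further ingredient, the cavity variance. GAMP supplies this variance for independent predictors. For correlated predictors, the GAMP value was found to be inaccurate, and it was replaced by a heuristic expression involving the inverse Hessian.

In this paper, we examine the furthest possible improvement in this direction, namely that nothing is supplied beyond the responses and fitted values. This may appear hopeless, since a close fit can come either from a real signal or from overfitting. We show that this objection is correct for ridge regression. For logistic regression, however, overfitting deforms the distribution of the fitted values in a way that no single-index signal can reproduce exactly.

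Sec. 2 reviews estimators based on a single fit, and sec. 3 gives the setting. In sec. 4, we construct the estimator for logistic regression. Sec. 5 proves the lower bounds, and sec. 6 concludes. The longer calculations are in the appendices.

## 2. Prediction errors and their estimators from a single fit

### 2.1 Extra-sample error and cross validation

The data are $M$ i.i.d. pairs $(y_\mu,\mathbf f_\mu)$, where $\mathbf f_\mu\in\mathbb R^N$ is a row of the predictor matrix $F$. The estimate and the fitted values are

$$\hat x=\mathop{\rm argmin}_x\Big\{\sum_\mu\ell\big(y_\mu,\mathbf f_\mu\cdot x/\sqrt N\big)+h(x)\Big\},\qquad \hat\theta_\mu=\mathbf f_\mu\cdot\hat x/\sqrt N .$$

For logistic regression, $\ell(y,\theta)=\ln(1+e^\theta)-y\theta$ with $y\in\{0,1\}$. For linear regression, $\ell(y,\theta)=(y-\theta)^2/2$. In both cases $-\partial_\theta\ell=y-a'(\theta)$, where $a'(\theta)$ is $\sigma(\theta)=1/(1+e^{-\theta})$ or $\theta$, respectively. We write $g_\mu=y_\mu-a'(\hat\theta_\mu)$ for the residual, and $\omega_\mu$ for the prediction at $\mathbf f_\mu$ of the fit without observation $\mu$.

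**Definition 1 (Errors and generalization gap).** The extra-sample prediction error is

$$\mathrm{err}_{\rm pre}=\mathbb E_{\rm new}\,\ell(y_{\rm new},\mathbf f_{\rm new}\cdot\hat x/\sqrt N).$$

The errors $\mathrm{err}_{\rm train}$ and $\mathrm{err}_{\rm LOOCV}$ are the averages over $\mu$ of $\ell(y_\mu,\hat\theta_\mu)$ and $\ell(y_\mu,\omega_\mu)$. The generalization gap is $\Delta=\mathrm{err}_{\rm LOOCV}-\mathrm{err}_{\rm train}$.

### 2.2 The cavity formula and its variance

The estimator of [4] amounts to substituting

$$\omega_\mu\approx\hat\theta_\mu-s\,g_\mu \tag{2.1}$$

into the LOOCV error, where $s$ is the cavity variance. Approximate leave-one-out methods use a $\mu$-dependent $s$ computed from the Hessian [5, 6, 7]. Randomized versions replace the inversion by linear solves [8].

Bellec justified (2.1) for correlated Gaussian predictors [9, 10, 11]. The latest of these works covers single-index responses, bounded Lipschitz scores and all finite strongly convex penalties minimized at the origin. It approximates the $\omega_\mu$ with root mean square error $O(M^{-1/2})$. All of these estimators use $F$ and the penalty.

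The closest precedent for our question is unpenalized logistic regression. There, one of the mean-field equations ties $s$ to $M/N$ and the law of the fitted values, whatever the covariance [12, 13]. With a penalty, that equation involves the effective degrees of freedom, which depend on the unknown covariance. Distributions of training margins have also been used to bound test errors [14] and to predict them empirically [15]. We know of no earlier result on whether they determine the test error of a penalized fit.

## 3. Purpose and problem setting

**Definition 2 (Fit-only estimator).** A fit-only estimator is a measurable function $T$ of $(y_\mu,\hat\theta_\mu)_{\mu\le M}$. It may depend on $N$ and $h$.

We let $M\to\infty$ with $\alpha=M/N$ fixed. Our results are as follows.

- For the logistic class defined below, a fit-only estimator that uses neither $N$ nor $h$ is uniformly consistent. It attains the order $M^{-1/2}$ of [11], in probability, when $\Delta$ is bounded away from zero (Theorem 1).
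- For ridge regression with Gaussian predictors and noise, every fit-only estimator can be wrong by any factor below $\alpha/(\alpha-1)$. If $\alpha\le1$, it can be wrong by any constant factor (Theorem 2).
- Over the whole logistic class, the worst-case error of every fit-only estimator is at least of order $1/\ln M$ (Theorem 3).

### 3.1 Problem setting

Fix $\lambda>0$. The class $\mathcal C$ consists of the logistic regressions that satisfy three conditions.

**C1.** $\mathbf f_\mu\sim\mathcal N(0,\Sigma)$ with $0\preceq\Sigma\preceq I$.

**C2.** The penalty $h:\mathbb R^N\to[0,\infty]$ is lower semicontinuous, $h(0)=0$, and $h(x)-\lambda\|x\|^2/2$ is convex.

**C3.** $\mathbb P(y_\mu=1\mid\mathbf f_\mu)$ is an arbitrary measurable function, called the link, of one linear form in $\mathbf f_\mu$.

Any covariance of bounded norm satisfies C1 after rescaling. C2 covers the elastic net with a positive quadratic term, and it allows convex constraints. C3 does not require the logistic model to be correct.

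Constants $C$ and $\kappa>0$ do not depend on $M$ and may change from line to line.

## 4. Cavity variance from fitted values in logistic regression

### 4.1 The estimator

A prediction at a new Gaussian predictor is Gaussian. We therefore try each value $t$ in place of $s$ in (2.1), and measure the departure from normality.

**Definition 3.** Put $\omega_\mu(t)=\hat\theta_\mu-tg_\mu$ and

$$\mathcal A(t)=\inf_{Q\ge0}\Big(\int Dk\,\Big|\frac1M\sum_\mu e^{ik\omega_\mu(t)}-e^{-Qk^2/2}\Big|^2\Big)^{1/2}, \tag{4.1}$$

where $Dk$ is the standard Gaussian measure. Let $\hat s$ be the smallest minimizer of $\mathcal A(t)+M^{-1/4}t$ over $t\ge0$, and set

$$\widehat{\rm err}=\frac1M\sum_\mu\ell\big(y_\mu,\omega_\mu(\hat s)\big).$$

The distance (4.1) is of the type introduced by Epps and Pulley [16]. Choosing a transformation to achieve normality goes back to Box and Cox [17].

**Theorem 1.** *Let*

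$$d=|\widehat{\rm err}-\mathrm{err}_{\rm pre}|+\Big(\frac1M\sum_\mu(\omega_\mu(\hat s)-\omega_\mu)^2\Big)^{1/2}.$$

*(a) For every $\epsilon>0$, there is $C=C(\alpha,\lambda,\epsilon)$ such that, for every model in $\mathcal C$ and every $\tau>0$,*

$$\mathbb P\big(\Delta\ge\epsilon,\ d>\tau M^{-1/2}\big)\le C(\tau^{-2}+M^{-1/2}).$$

*(b) $\widehat{\rm err}-\mathrm{err}_{\rm pre}\to0$ in probability, uniformly over $\mathcal C$.*

The main difficulty is that the link is an unknown function. It might be arranged so that a wrong value of $t$ also gives a Gaussian law. Sec. 4.3 excludes this by using a complex pole of $\sigma$.

### 4.2 Reduction to a one-body model

**Definition 4 (One-body model).** A one-body model $\vartheta=(\nu,m,c,s)$ consists of a law $\nu$ of $(\xi,y)$ with $\xi\sim\mathcal N(0,1)$, a real number $m$, and numbers $c,s\ge0$. With an independent $\zeta\sim\mathcal N(0,1)$, define $\omega,\theta,g$ by

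$$\omega=m\xi+c\zeta,\qquad \theta=\omega+sg,\qquad g=y-a'(\theta). \tag{4.2}$$

The solution is unique because $a'$ is increasing. Let $\mathcal A_\vartheta(t)$ be (4.1) with the empirical average replaced by $\mathbb E e^{ik(\theta-tg)}$.

Clearly $\mathcal A_\vartheta(s)=0$. With $D=a''(\theta)$, Gaussian integration by parts gives

$$\mathbb E[\zeta g]=-c\,\mathbb E\frac{D}{1+sD}\le0. \tag{4.3}$$

**Lemma 1.** *For every model in $\mathcal C$, there are a data-dependent one-body model $\vartheta$, with $m^2+c^2\le2\alpha/\lambda$ and $s\le1/\lambda$, and a random variable $\mathcal E\ge0$, with $\mathbb E\mathcal E^2\le C(\alpha,\lambda)/M$, such that*

1. *$M^{-1}\sum_\mu(\omega_\mu(s)-\omega_\mu)^2\le\mathcal E^2$ and $|\mathrm{err}_{\rm LOOCV}-\mathrm{err}_{\rm pre}|\le\mathcal E$;*
2. *$|\mathcal A(t)-\mathcal A_\vartheta(t)|\le\mathcal E$ for $0\le t\le1+1/\lambda$;*
3. *$\Delta\le\min(s,c/\sqrt\alpha)+\mathcal E$.*

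The proof is in Appendix A. Part 1 is essentially known [9, 11], and we include it to keep the paper self-contained. Part 3 shows that a positive gap forces a Gaussian component $c\zeta$ in the predictions that is independent of the label. This supplies the analyticity used next.

### 4.3 Identification of the cavity variance

For $t>0$, the function $U_t(\theta)=\theta+t\sigma(\theta)$ is increasing on $\mathbb R$ and holomorphic on $\Omega=\mathbb C\setminus(2\mathbb Z+1)\pi i$. Let $\Theta$ be its real inverse.

As $\operatorname{Re}\theta\to\infty$, we have $\sigma\to1$ and $\sigma'\to0$ uniformly. Hence $\Theta$ extends holomorphically to a half-plane $\operatorname{Re}z>z_0$, where $\Theta(z)$ is the only solution of $U_t(\theta)=z$ within distance 1 of $z-t$. Since $U_t$ has a simple pole at $i\pi$, it has a second inverse $\Theta^*$, with $\Theta^*(z)\to i\pi$ as $z\to\infty$. For large $z_0$, this inverse is bounded and holomorphic on $|z|>z_0$.

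**Lemma 2.** *Let $G_0,G_1$ be holomorphic on $\Omega$, and let $G$ be entire. If*

$$G_0(\Theta(z))+G_1(\Theta(z+t))=G(z)\qquad(z\in\mathbb R), \tag{4.4}$$

*then $G_0(\Theta(z))=G_0(\Theta^*(z))$ for $\operatorname{Re}z>z_0$.*

*Proof.* For $x>0$, we have $U_t(x+i\pi)=v(x)+i\pi$ with $v(x)=x+t/(1-e^{-x})$. The function $v$ is strictly convex and diverges at $0$ and $\infty$. Let $v_*$ be its minimum, and let $x_-<x_+$ be its two inverses, which are real analytic on $(v_*,\infty)$. For large real $r$,

$$\Theta(r+i\pi)=x_+(r)+i\pi,\qquad\Theta^*(r+i\pi)=x_-(r)+i\pi .$$

Eq. (4.4) extends to the half-plane. Thus, for large $x$,

$$G_0(x+i\pi)=G(v(x)+i\pi)-G_1\big(x_+(v(x)+t)+i\pi\big).$$

Because $v(x)+t>v_*$, both sides are real analytic on all of $(0,\infty)$, and they agree there. The right side depends only on $v(x)$. Therefore $G_0(x_+(r)+i\pi)=G_0(x_-(r)+i\pi)$, and the identity theorem completes the proof. ∎

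The minimum of $v$ also shows that $U_t$ has a critical point in $\Omega$.

**Lemma 3.** *In a logistic one-body model with $c,s>0$:*

*(a) $\theta-tg$ is not a centred Gaussian variable for any $t\ge0$ with $t\ne s$;*

*(b) $\mathbb E[g\mid\omega]$ is not almost surely zero.*

*Proof.* By the symmetry $(y,\omega)\mapsto(1-y,-\omega)$, we may assume $\mathbb P(y=0)>0$. Let $P_j(u)=\mathbb P(y=j,\omega\le u)$ and $p_j=P_j'$. Each $p_j$ is a mixture of Gaussian densities of variance $c^2$, so $P_j$ is entire and $p_0>0$ on $\mathbb R$. With $Q_0=m^2+c^2$,

$$|p_0(u)|\le C\exp\Big\{\frac{(\operatorname{Im}u)^2}{2c^2}-\frac{(\operatorname{Re}u)^2}{2Q_0}\Big\}.$$

Integrating vertically gives

$$P_0(u)\to\mathbb P(y=0)\quad\text{as }u\to\infty\text{ with }|\operatorname{Im}u|\le\frac{c}{2\sqrt{Q_0}}\operatorname{Re}u. \tag{4.5}$$

(a) Suppose that $\theta-tg$ is Gaussian, with distribution function $G$. It is nondegenerate, since it differs from $\omega$ by a bounded amount. We have $\omega=U_s(\theta)-sy$, so

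$$G_j(z):=P_j(U_s(z)-sj)$$

equals $\mathbb P(y=j,\theta\le z)$ for real $z$.

If $t=0$, then $G_0+G_1=G$ on $\Omega$. The derivative of the left side vanishes at a critical point of $U_s$, whereas $G'$ has no complex zeros. This is a contradiction.

If $t>0$, then $\theta-tg=U_t(\theta)-ty$, which gives (4.4). By Lemma 2,

$$P_0\big(U_s(\Theta(z))\big)=P_0\big(U_s(\Theta^*(z))\big).$$

Put $\beta=s/t\ne1$. Since $U_s(\theta)=\beta U_t(\theta)+(1-\beta)\theta$, the two arguments are $z+O(1)$ and $\beta z+O(1)$, uniformly on the half-plane. By Rouché's theorem, each of them takes every value whose real part is large enough.

Let $\bar\beta=\max(\beta,1/\beta)>1$. For each $u$ with large real part, there is thus a point $u'=\bar\beta u+O(1)$ with $P_0(u')=P_0(u)$. Iterating from a large real $u_0$ gives points $u_j$ with $|u_j-\bar\beta^ju_0|\le C\bar\beta^j$, where $C$ does not depend on $u_0$. These points tend to infinity in the sector of (4.5). Hence $P_0(u_0)=\mathbb P(y=0)$, which contradicts $p_0>0$.

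(b) If $\mathbb E[g\mid\omega]=0$, then (4.4) holds with $t=s$, $G=0$, and

$$G_0(z)=-p_0(U_s(z))\,\sigma(z),\qquad G_1(z)=p_1(U_s(z)-s)\,(1-\sigma(z)).$$

Lemma 2 gives $\sigma(\Theta(z))=\sigma(\Theta^*(z))$ for large real $z$. The left side tends to 1 and the right side diverges, a contradiction. ∎

**Lemma 4.** *For every $L>1$, there is $\kappa>0$ such that $\mathcal A_\vartheta(t)\ge\kappa|t-s|$ for all logistic one-body models with $|m|\le L$ and $c,s\in[1/L,L]$, and all $t\in[0,L]$.*

*Proof.* Otherwise, there are sequences $\vartheta_j$, $t_j\ne s_j$ and $Q_j$ with

$$\big\|\mathbb E_je^{ik(\theta-t_jg)}-e^{-Q_jk^2/2}\big\|_{L^2(Dk)}=o(|s_j-t_j|). \tag{4.6}$$

The laws $\nu$ form a weakly compact set. We may therefore assume $\vartheta_j\to\vartheta$, $t_j\to t$ and $Q_j\to Q\in[0,\infty]$. The characteristic functions converge to that of $\theta-tg$. Hence $Q<\infty$ and $\theta-tg\sim\mathcal N(0,Q)$, and Lemma 3(a) forces $t=s$.

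Write $Q_j^0=m_j^2+c_j^2$, which also tends to $Q$. Since $\theta-t_jg=\omega+(s_j-t_j)g$ and $|g|\le1$, a Taylor expansion in (4.6) gives

$$\frac{e^{-Q_jk^2/2}-e^{-Q_j^0k^2/2}}{s_j-t_j}\to ik\,\mathbb E[ge^{ik\omega}]\quad\text{in }L^2(Dk).$$

The limit must be a multiple of the tangent vector $k^2e^{-Qk^2/2}$. By Fourier inversion, $\mathbb E[g\mid\omega]$ is then a multiple of $\omega$. It is bounded, so it vanishes, contradicting Lemma 3(b). ∎

### 4.4 Proof of Theorem 1

We work on the event $\mathcal E\le M^{-1/4}$, whose complement has probability at most $CM^{-1/2}$. Since $\mathcal A(s)\le\mathcal E$,

$$\mathcal A(\hat s)+M^{-1/4}\hat s\le\mathcal E+M^{-1/4}s. \tag{4.7}$$

In particular, $\hat s\le s+M^{1/4}\mathcal E\le1+1/\lambda$.

(a) If $\Delta\ge\epsilon$ and $M$ is large, Lemma 1(3) bounds $c$ and $s$ from below. Lemma 4, Lemma 1(2) and (4.7) give

$$\kappa|\hat s-s|\le2\mathcal E+M^{-1/4}|\hat s-s|.$$

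Thus $|\hat s-s|\le4\mathcal E/\kappa$. Since $|g_\mu|\le1$ and $\ell$ is 1-Lipschitz in $\theta$, Lemma 1(1) yields $d\le C\mathcal E$. Chebyshev's inequality proves (a), with small $M$ absorbed in the constant.

(b) Each $\ell(y_\mu,\omega_\mu(t))$ is increasing and 1-Lipschitz in $t$. Therefore

$$\mathrm{err}_{\rm train}\le\widehat{\rm err}\le\mathrm{err}_{\rm LOOCV}+(1+M^{1/4})\mathcal E .$$

On $\{\Delta<\epsilon\}$, this gives $|\widehat{\rm err}-\mathrm{err}_{\rm pre}|\le\epsilon+(2+M^{1/4})\mathcal E$. Combine this with (a), and let $M\to\infty$ and then $\epsilon\to0$. ∎

## 5. Limits of fit-only estimators

### 5.1 Finite-size law of the fitted values

The fitted values are dependent. To prove a lower bound for all estimators, it is therefore not enough to match their limiting histograms, and we must compare their joint laws.

Take a one-body model with $c,s>0$, for either likelihood. Let $R$ be the law of $M$ independent copies of $(\xi,y,\theta)$, and define $n$ and $b$ by

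$$n=\Big\lfloor\frac{Ms^2\,\mathbb Eg^2}{c^2}\Big\rfloor,\qquad\frac sb=1-\frac Mn\,\mathbb E\frac{sD}{1+sD}. \tag{5.1}$$

Bold symbols denote vectors in $\mathbb R^M$. Draw $(\boldsymbol\xi,\boldsymbol y)$ from $\nu^{\otimes M}$, together with an independent $M\times n$ standard Gaussian matrix $Z$. For $v\ge0$, consider the equation

$$\boldsymbol\theta=\hat m\,\boldsymbol\xi+\frac bnZZ^\top\boldsymbol g,\qquad \hat m=m+v\Big(\frac{\boldsymbol\xi\cdot\boldsymbol g}M-\mathbb E[\xi g]\Big), \tag{5.2}$$

where $\boldsymbol g=\boldsymbol y-a'(\boldsymbol\theta)$. This is the optimality condition of a quadratically penalized fit on the columns $(\boldsymbol\xi,Z)$. The coefficient $\hat m$ of $\boldsymbol\xi$ is held fixed if $v=0$. Let $P$ be the law of $(\boldsymbol\xi,\boldsymbol y,\boldsymbol\theta)$ at the solution.

**Lemma 5.** *The parameters may depend on $M$. Suppose that $n/M$, $b/s$ and $c/s$ stay in a compact subset of $(0,\infty)$, and that $s$, $v/c$ and $\mathbb Eg^4$ are bounded. Then there is $\kappa>0$ such that, for large $M$, we have $P\ge\kappa R$ on a set $S$ with $R(S)\ge0.9$. For solutions in $S$,*

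$$\hat m=m+O(M^{-1/2}),\qquad\|(b/n)Z^\top\boldsymbol g\|=c+O(M^{-1/2}).$$

The proof is in Appendix B. It is a Kac–Rice computation, of the kind used for convex regression in [10, 18]. In both applications below, the last display implies $\mathrm{err}_{\rm pre}=\mathbb E\ell(y,\omega)+O(M^{-1/2})$ on $S$.

We combine the lemma with Le Cam's two-point argument. Suppose that $P_j\ge\kappa R_j$ on sets $S_j$ with $R_j(S_j)\ge5/6$, for $j=0,1$. Suppose also that the laws of $(\boldsymbol y,\boldsymbol\theta)$ under $R_0$ and $R_1$ are within $1/3$ in total variation. For any fit-only $T$ and any threshold $e$, we have $R_0(T\ge e)+R_1(T<e)\ge2/3$. Hence

$$\max\{P_0(T\ge e,\,S_0),\ P_1(T<e,\,S_1)\}\ge\kappa/6. \tag{5.3}$$

### 5.2 Ridge regression under Gaussian noise

**Theorem 2.** *Consider linear regression with $h(x)=\lambda\|x\|^2/2$. Let $\Gamma>1$, with $\Gamma<\alpha/(\alpha-1)$ if $\alpha>1$. There are $\kappa>0$ and two sequences of linear models with Gaussian predictors and Gaussian noise such that, for large $M$, every fit-only estimator satisfies*

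$$\mathbb P\big(T\notin[\mathrm{err}_{\rm pre}/\Gamma,\ \Gamma\,\mathrm{err}_{\rm pre}]\big)\ge\kappa$$

*in at least one of them. In both sequences, the eigenvalues of $\Sigma$ and the signal and noise variances are bounded above and away from zero.*

*Proof.* Choose $0<s_0<s_1$ with $(1+s_1)/(1+s_0)>\Gamma$ and $\alpha s_1/(1+s_1)<1$. Let $(y,g)$ be centred Gaussian with

$$\mathbb Eg^2=1,\qquad\mathbb E[yg]=L,\qquad\mathbb Ey^2=L^3,$$

where $L$ is a large constant, and put $\theta=y-g$. We show that this single law of $(y,\theta)$ arises from a one-body model for each $s\in\{s_0,s_1\}$.

Set $\omega=y-(1+s)g$ and $c^2=Ms^2/(N-1)$. For large $L$ and $M$,

$$\mathrm{Var}(\omega\mid y)=(1+s)^2(1-1/L)>c^2,$$

with a margin independent of $M$. The covariance matrix of $(\omega,y)$ thus remains positive definite when $c^2$ is subtracted from its first entry. Hence we can write $\omega=m\xi+c\zeta$ with $m>0$, where $y$ is a multiple of $\xi$ plus independent Gaussian noise. By (4.3),

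$$m\,\mathbb E[\xi g]\ge\mathbb E[\omega g]=L-1-s>0.$$

Eq. (5.1) gives $n=N-1$ and $s/b\to1-\alpha s/(1+s)>0$. Take

$$v=\frac m{\mathbb E[\xi g]},\qquad\Sigma=\lambda N\,\mathrm{diag}\Big(\frac vM,\frac bn,\dots,\frac bn\Big),$$

with $\xi$ the standardized first predictor. The ridge equation $\boldsymbol\theta=FF^\top\boldsymbol g/(\lambda N)$ is then exactly (5.2), and Lemma 5 applies.

The two product laws of $(\boldsymbol y,\boldsymbol\theta)$ coincide, while the prediction errors on $S_j$ tend to $e_j=(1+s_j)^2/2$. Apply (5.3) with $e=\sqrt{e_0e_1}$. ∎

The range of $\Gamma$ is sharp. For such models with $\alpha>1$, it is known that $\mathrm{err}_{\rm pre}=(1+o_P(1))\,\mathrm{err}_{\rm train}/(1-\mathrm{df})^2$, where $\mathrm{df}\in[0,1/\alpha]$ is the trace of the hat matrix divided by $M$ [19]. The trivial estimator $\alpha\,\mathrm{err}_{\rm train}/(\alpha-1)$ is therefore correct within a factor $\alpha/(\alpha-1)+o_P(1)$. By Theorem 2, no use of the fitted values improves on it in the worst case.

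### 5.3 Logistic regression with a small gap

Lemma 3 shows that a signal cannot imitate overfitting exactly. It can do so with exponentially small error.

**Lemma 6.** *Fix $A>0$. There is $\kappa_0>0$ with the following property. For all small $\delta>0$, there is a logistic one-body model with $m=\sqrt\delta$, $c=\sqrt\alpha\,\delta$ and $s=\delta$ in which the law of $\theta$ is within $e^{-\kappa_0/\delta}$ of $\mathcal N(0,\delta+A\delta^2)$ in total variation.*

The link is constructed in Appendix C.

**Theorem 3.** *There is $\kappa=\kappa(\alpha,\lambda)>0$ with the following property. For large $M$, there are two models in $\mathcal C$ with the same penalty such that every fit-only estimator satisfies*

$$\mathbb P\big(|T-\mathrm{err}_{\rm pre}|\ge\kappa/\ln M\big)\ge\kappa$$

*in at least one of them. The penalty is the ridge penalty with a bound on one coefficient.*

*Proof.* Put $A=\alpha+1+8\lambda/\alpha$, $\delta=\kappa_0/(2\ln M)$ and $q=\delta+A\delta^2$. One-body model 1 is that of Lemma 6, with $m_1=\sqrt\delta$. One-body model 0 has $m_0=\sqrt q$, $c=s=0$, and the same conditional law of $y$ given $\theta$ as model 1.

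The two laws of $(y,\theta)$ are within $M^{-2}$ in total variation, so their $M$-fold products are within $1/M$. Fourth moments are bounded. By the Cauchy–Schwarz inequality, the expectations of $\theta^2$, $\theta g$ and $\ell(y,\theta)$ therefore differ by $O(1/M)$.

*Separation.* We have $\mathbb E_1g^2\to1/4$. Convexity gives $\ell(y,\theta-\delta g)\ge\ell(y,\theta)+\delta g^2$. The numbers $e_j=\mathbb E_j\ell(y,\omega)$ hence satisfy $e_1-e_0\ge\delta/5$ for large $M$.

*Realization.* For model 1, (5.1) gives $n/N\to1/4$ and $b/\delta\to1$. Let $h(x)=\lambda\|x\|^2/2$ if $|x_1|\le\sqrt{Nq}$, and $h(x)=\infty$ otherwise. Take

$$\Sigma^{(0)}=\mathrm{diag}(1,0,\dots,0),\qquad\Sigma^{(1)}=\mathrm{diag}\Big(\frac\delta q,\ \frac{\lambda bN}nI_n,\ 0,\dots,0\Big).$$

Generate the labels from the standardized first predictor $\xi$, using the link of one-body model $j$. Both regressions belong to $\mathcal C$, and the constraint bounds the coefficient of $\boldsymbol\xi$ by $m_j$.

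If that coefficient is held at $m_j$, the fit is $m_0\boldsymbol\xi$ in model 0, whose law is exactly $R_0$. In model 1, it solves (5.2) with $v=0$. Since $\Sigma^{(j)}_{11}\ge1/2$, these fits are the true constrained minimizers whenever

$$\boldsymbol\xi\cdot\boldsymbol g/M\ge2\lambda m_j/\alpha. \tag{5.4}$$

To verify (5.4), expand $\theta=\omega+\delta g$ in model 1:

$$q+O(1/M)=\delta+\alpha\delta^2+2\delta\,\mathbb E_1[\omega g]+\delta^2\,\mathbb E_1g^2 .$$

Thus $\mathbb E_1[\omega g]\ge4\lambda\delta/\alpha$ for large $M$. By (4.3), $m_1\mathbb E_1[\xi g]\ge\mathbb E_1[\omega g]$. Also,

$$m_0\mathbb E_0[\xi g]=\mathbb E_1[\theta g]+O(1/M)\ge\mathbb E_1[\omega g].$$

Since $m_j^2\le4\delta/3$, we obtain $\mathbb E_j[\xi g]\ge3\lambda m_j/\alpha$. As $m_j\sqrt M\to\infty$, (5.4) has $R_j$-probability tending to one.

Let $S_0$ be the set defined by (5.4). Let $S_1$ be the intersection of (5.4) with the set of Lemma 5. Eq. (5.3) with $e=(e_0+e_1)/2$ gives the result. ∎

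## 6. Summary and conclusion

We studied whether the cavity variance in the single-fit estimator of [4] must be computed from the predictors. For ridge regression with Gaussian predictors and noise, the responses and fitted values do not determine it. For logistic regression under C1–C3 they do. The leave-one-out predictions can then be recovered at the order $M^{-1/2}$ of Hessian-based methods whenever the gap is bounded away from zero. Theorem 3 shows that this last condition cannot be removed.

The constant in Theorem 1(a) comes from compactness and is not explicit, so we make no claim about accuracy at moderate $M$. Theorem 1(b) gives no rate, and we have not shown that the lower bound $1/\ln M$ is attained. The estimator relies on Gaussian predictors, and we have not treated other likelihoods.

## Appendix A. Proof of Lemma 1

### A.1 Change of variables

Put $w=\Sigma^{1/2}x/\sqrt N$ and $H(w)=\min\{h(x):\Sigma^{1/2}x=\sqrt Nw\}$, with $\min\emptyset=\infty$. Then $H$ is lower semicontinuous, $\lambda N$-strongly convex, and minimized at 0. After a rotation, we may assume that $\mathbf f_\mu\sim\mathcal N(0,I)$, that $\hat\theta_\mu=\mathbf f_\mu\cdot\hat w$, and that the link depends only on the first coordinate $\xi_\mu$.

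Let $m=\hat w_1$, and let $c$ be the norm of the remaining coordinates of $\hat w$. Given the data, a new label and prediction have the law of $(y,\omega)$ in (4.2).

Comparison with $w=0$ gives $\|\hat w\|^2\le2\alpha/\lambda$, and the same bound holds after deleting observations. The vector $\hat w$ minimizes the leave-one-out objective minus $g_\mu\mathbf f_\mu\cdot w$. Strong convexity therefore gives

$$\|\hat w-\hat w^{\setminus\mu}\|\le\frac{\|\mathbf f_\mu\|}{\lambda N},\qquad g_\mu(\hat\theta_\mu-\omega_\mu)\ge0. \tag{A.1}$$

### A.2 Cavity relation

Assume first that $H$ is smooth. Let $B$ be the inverse Hessian of the full objective, so that $\|B\|_{\rm op}\le1/(\lambda N)$. Fix the other observations, replace $y_\mu$ by a constant in $\{0,1\}$, and regard $V=\hat w-\hat w^{\setminus\mu}$ as a function of $\mathbf f_\mu$. Differentiating the optimality condition gives

$$\nabla V=B\big(g_\mu I-\sigma'(\hat\theta_\mu)\,\mathbf f_\mu\hat w^\top\big).$$

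The second-order Stein identity [20] states that

$$\mathbb E(\mathbf f_\mu\cdot V-\operatorname{div}V)^2=\mathbb E\|V\|^2+\mathbb E\operatorname{Tr}[(\nabla V)^2].$$

Each of $\|V\|$, $\|\nabla V\|_F$ and $|\operatorname{div}V-g_\mu\operatorname{Tr}B|$ is at most $C(\sqrt N+\|\mathbf f_\mu\|)/N$. Hence

$$\mathbb E(\hat\theta_\mu-\omega_\mu-g_\mu\operatorname{Tr}B)^2\le C/M.$$

The actual fit coincides with one of the two fixed-label fits, so the bound holds for it with $2C$. Define $s$ as the minimizer of $\sum_\mu(\omega_\mu(s)-\omega_\mu)^2$ over $[0,1/\lambda]$. Since $\operatorname{Tr}B\le1/\lambda$,

$$\mathbb E\,\frac1M\sum_\mu(\omega_\mu(s)-\omega_\mu)^2\le C/M. \tag{A.2}$$

For general $H$, replace $H-\lambda N\|w\|^2/2$ by its Moreau envelope with parameter $\eta$, mollified at scale $\eta^2$. As $\eta\to0$, all $M+1$ minimizers converge, and the constants above stay bounded. Fatou's lemma gives (A.2).

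### A.3 Averages of leave-one-out predictions

Let $\psi(y,\cdot)$ be $L$-Lipschitz with $|\psi(y,0)|\le L$, and put $\bar\psi(w)=\mathbb E_{\rm new}\psi(y_{\rm new},\mathbf f_{\rm new}\cdot w)$. We claim that

$$\mathbb E\Big|\frac1M\sum_\mu\psi(y_\mu,\omega_\mu)-\bar\psi(\hat w)\Big|^2\le CL^2/M. \tag{A.3}$$

This follows from a standard stability argument, as in [21]. We may take $\psi$ real. Let $X_\mu=\psi(y_\mu,\omega_\mu)-\bar\psi(\hat w^{\setminus\mu})$, and let $X_\mu^{\mu'}$ be the same quantity with observation $\mu'$ also deleted from the fit. Both have mean zero over observation $\mu$. For $\mu\ne\mu'$, (A.1) therefore gives

$$\mathbb E[X_\mu X_{\mu'}]=\mathbb E[(X_\mu-X_\mu^{\mu'})(X_{\mu'}-X_{\mu'}^{\mu})]\le CL^2/M.$$

Together with $\mathbb EX_\mu^2\le CL^2$ and the Lipschitz property of $\bar\psi$, this proves (A.3). Taking $\psi=\ell$ completes part 1.

For part 2, let $\gamma_r(y,\omega)$ solve $\gamma=y-\sigma(\omega+r\gamma)$. All its derivatives in $(r,\omega)$ are bounded for $0\le r\le1/\lambda$. Since $g_\mu=\gamma_s(y_\mu,\omega_\mu(s))$,

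$$|\omega_\mu(t)-\omega_\mu-(s-t)\gamma_s(y_\mu,\omega_\mu)|\le C|\omega_\mu(s)-\omega_\mu|.$$

Apply (A.3) to $\psi=\exp\{ik(\omega+(r-t)\gamma_r)\}$ and to $\partial_r\psi$, $\partial_t\psi$ and $\partial_r\partial_t\psi$, with $L=C(1+|k|)^3$. On a rectangle, the supremum of a function is bounded by a constant times the sum of the $L^2$ norms of the function and these three derivatives. Thus (A.3) holds with the supremum over $(r,t)$ inside the expectation. Set $r=s$, integrate over $Dk$, and use (A.2).

For part 3, the Lipschitz property of $\ell$ and the sign in (A.1) give

$$\Delta\le\frac1M\sum_\mu|\hat\theta_\mu-\omega_\mu|=\frac1M\sum_\mu(2y_\mu-1)(\hat\theta_\mu-\omega_\mu).$$

All remaining comparisons hold up to $O(M^{-1/2})$ in $L^2$. The middle expression is at most $s$, by (A.2). In the last expression, the average of $(2y_\mu-1)\omega_\mu$ is $m\mathbb E[(2y-1)\xi]$ by (A.3), and it cancels the contribution of $m\xi_\mu$ to $\hat\theta_\mu$. What remains is at most $c$ times the norm of the last $N-1$ coordinates of $M^{-1}\sum_\mu(2y_\mu-1)\mathbf f_\mu$. This vector is $\mathcal N(0,I_{N-1}/M)$, so its norm is $\alpha^{-1/2}$.

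Let $\mathcal E$ be the sum of all the error terms. ∎

## Appendix B. Proof of Lemma 5

### B.1 A lower bound on the density

Condition on $(\boldsymbol\xi,\boldsymbol y)$, and put

$$W=ZZ^\top,\qquad K=\frac vM\boldsymbol\xi\boldsymbol\xi^\top+\frac bnW,\qquad\boldsymbol e=\boldsymbol\theta-\hat m\boldsymbol\xi.$$

The map $\Psi(\boldsymbol\theta)=\boldsymbol e-(b/n)W\boldsymbol g$ has Jacobian determinant $\det(I+K\mathsf D)\ge1$, where $\mathsf D$ is diagonal with entries $D_\mu=a''(\theta_\mu)$. It is bijective, because solving $\Psi(\boldsymbol\theta)=\boldsymbol u$ is equivalent to a ridge-penalized convex fit with design $K^{1/2}$ and an offset. Eq. (5.2) reads $\Psi=0$.

For fixed $\boldsymbol\theta$ with $\boldsymbol g\ne0$, the Schur complement

$$W'=W-\frac{W\boldsymbol g\boldsymbol g^\top W}{\boldsymbol g^\top W\boldsymbol g}$$

is independent of $W\boldsymbol g$. It is Wishart with $n-1$ degrees of freedom on $\boldsymbol g^\perp$, and $K\succeq(b/n)W'$. For bounded continuous $\phi,\chi\ge0$, a change of variables gives

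$$\mathbb E\int\phi(\Psi^{-1}(\boldsymbol u))\chi(\boldsymbol u)\,d\boldsymbol u\ge\int\phi(\boldsymbol\theta)\,\mathbb E\chi(\Psi(\boldsymbol\theta))\,\mathcal J(\boldsymbol\theta)\,d\boldsymbol\theta,$$

where $\mathcal J=\mathbb E\det(I+(b/n)W'\mathsf D)$. Let $\chi$ concentrate at zero and apply Fatou's lemma. On $\{\boldsymbol e\cdot\boldsymbol g>0\}$, the law of the solution dominates $p\,\mathcal J\,d\boldsymbol\theta$, where $p$ is the density of $(b/n)W\boldsymbol g$ at $\boldsymbol e$.

Define

$$X=\frac{b\,\boldsymbol e\cdot\boldsymbol g}{nc^2},\qquad Y=\frac{s^2\|\boldsymbol g\|^2}{nc^2},\qquad\tau=\frac{\boldsymbol e\cdot\boldsymbol g}{b\|\boldsymbol g\|^2}=\frac{s^2X}{b^2Y}.$$

The component of $(b/n)W\boldsymbol g$ along $\boldsymbol g$ is distributed as $b\|\boldsymbol g\|\chi_n^2/n$. Given $\chi_n^2/n=\tau$, the other $M-1$ components are independent $\mathcal N(0,Xc^2)$. Stirling's formula gives

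$$p\asymp\frac{\sqrt n\,\tau^{n/2-1}e^{n/2}}{b\|\boldsymbol g\|}\,(2\pi Xc^2)^{-(M-1)/2}\exp\Big(-\frac{\|\boldsymbol e\|^2}{2Xc^2}\Big). \tag{B.1}$$

### B.2 The expected determinant

From now on, $O_P$ refers to the product law $R$.

A principal $k\times k$ minor of a standard Wishart matrix with $n-1$ degrees of freedom has mean $(n-1)!/(n-1-k)!$. By interlacing, the eigenvalues of $\mathsf D$ compressed to $\boldsymbol g^\perp$ dominate the $M-1$ smallest $D_\mu$. Let $\mathsf e_k$ be the elementary symmetric polynomials in these $M-1$ numbers, and let $\prod'$ denote a product over them. Expanding the determinant in principal minors,

$$\mathcal J\ge\sum_{k<n}\Big(\frac bn\Big)^k\frac{(n-1)!}{(n-1-k)!}\,\mathsf e_k=\frac{n!}{n^n}\Big(\frac bs\Big)^{n-1}e^{ns/b}\,\Pr(\Pi=n-1)\,{\prod}'(1+sD_\mu).$$

Here $\Pi$ is the sum of a Poisson variable of mean $ns/b$ and independent Bernoulli variables of means $sD_\mu/(1+sD_\mu)$.

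By (5.1), the mean of $\Pi$ is $n+O_P(\sqrt n)$. Chebyshev's inequality for the Bernoulli sum and Stirling's formula for the Poisson variable give $\Pr(\Pi=n-1)\ge n^{-1/2}e^{-O_P(1)}$. Thus

$$\ln\mathcal J\ge n\Big(\ln\frac bs+\frac sb-1\Big)+\sum_\mu\ln(1+sD_\mu)-O_P(1). \tag{B.2}$$

### B.3 Comparison with the product law

Under $R$, the conditional density of $\boldsymbol\theta$ is

$$p_R=(2\pi c^2)^{-M/2}e^{-\|\boldsymbol\zeta\|^2/2}\prod_\mu(1+sD_\mu),\qquad c\boldsymbol\zeta=\boldsymbol\theta-m\boldsymbol\xi-s\boldsymbol g .$$

We have $(\hat m-m)/c=O_P(M^{-1/2})$. Hence $\boldsymbol\zeta'=(\boldsymbol e-s\boldsymbol g)/c$ satisfies $\|\boldsymbol\zeta'\|^2=\|\boldsymbol\zeta\|^2+O_P(1)$. Eqs. (4.3) and (5.1) give

$$M\,\mathbb E[(\zeta+sg/c)g]=nc/b+O(1).$$

It follows that both $X$ and $Y$ equal $1+O_P(M^{-1/2})$.

Substitute $\|\boldsymbol e\|^2/c^2=\|\boldsymbol\zeta'\|^2+2n(s/b)X-nY$ into (B.1), and combine the result with (B.2). Since $c\sqrt n/(b\|\boldsymbol g\|)$ is of order one, we obtain

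$$2\ln\frac{p\mathcal J}{p_R}\ge n\Big(\frac YX-1-\ln\frac YX\Big)+\|\boldsymbol\zeta\|^2\Big(1-\frac1X\Big)-M\ln X-O_P(1).$$

The first term is nonnegative. The next two sum to $O_P(1)$, because $\|\boldsymbol\zeta\|^2=M+O_P(\sqrt M)$.

Take $S$ to be a set of $R$-probability at least 0.9 on which all these $O_P$ bounds hold with a fixed constant. Finally, a solution of (5.2) satisfies $\|(b/n)Z^\top\boldsymbol g\|^2=(b/n)\,\boldsymbol e\cdot\boldsymbol g=Xc^2$, which gives the last assertion. ∎

## Appendix C. Proof of Lemma 6

Let $\varphi$ be the density of $x=m\xi\sim\mathcal N(0,\delta)$, and put $V(\theta)=\theta+\delta(\sigma(\theta)-\frac12)$. Eq. (4.2) becomes

$$V(\theta)=x+\delta(y-\tfrac12)+c\zeta .$$

Since $V$ is bijective, it suffices to make the law of the right side close to the image of $\mathcal N(0,\delta+A\delta^2)$ under $V$. Let $r$ be the density of that image.

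The function $\sigma-\frac12$ vanishes at zero, and it is bounded with its derivative on $|\operatorname{Im}z|\le3$. For small $\delta$, the inverse of $V$ is therefore holomorphic on $|\operatorname{Im}z|\le2$, with $V^{-1}(z)=z(1+O(\delta))$ and derivative $1+O(\delta)$. Consequently,

$$r(z)=\varphi(z)\exp\{O(\delta+|z|^2)\},\qquad|\operatorname{Im}z|\le2. \tag{C.1}$$

Shifting the contour shows that the Fourier transform satisfies $|\tilde r(k)|\le Ce^{2/\delta-2|k|}$.

### C.1 Removing the Gaussian component

Define the real even function

$$\rho(u)=\mathbb E\big[r(u+ic\zeta)\ \big|\ |c\zeta|\le1\big].$$

It has integral one, $|\tilde\rho(k)|\le Ce^{2/\delta-|k|}$, and

$$\tilde\rho(k)\,e^{-c^2k^2/2}=\tilde r(k)\,\frac{\mathbb P(|c\zeta+c^2k|\le1)}{\mathbb P(|c\zeta|\le1)}.$$

The ratio lies in $[0,1]$, and it is $1-O(e^{-1/(8c^2)})$ for $|k|\le1/(2c^2)$. Since $c^2=\alpha\delta^2$, Fourier inversion shows that $\rho*\mathcal N(0,c^2)$ and $r$ differ by at most $e^{-1/\delta}$, uniformly on $\mathbb R$.

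Put $\Lambda(u)=2\rho(u)-\varphi(u-\delta/2)-\varphi(u+\delta/2)$. We have

$$\operatorname{Re}\varphi(u+ic\zeta)=\varphi(u)\,e^{\alpha\delta\zeta^2/2}\cos(\sqrt\alpha\,u\zeta),$$

$$\varphi(u-\delta/2)+\varphi(u+\delta/2)=2\varphi(u)\,e^{-\delta/8}\cosh(u/2).$$

Together with (C.1), these identities give

$$|\Lambda(u)|\le C(\delta+u^2)e^{Cu^2}\varphi(u). \tag{C.2}$$

In particular, $|\rho|$ and $r$ have mass at most $e^{-\kappa/\delta}$ outside any fixed neighbourhood of zero, with $\kappa$ depending on the neighbourhood. Hence

$$\|\rho*\mathcal N(0,c^2)-r\|_1\le e^{-\kappa/\delta}. \tag{C.3}$$

### C.2 Choosing the link

Let $\psi$ be the odd function given for $x>0$ by

$$\psi(x)=\sum_{j\ge0}\Lambda(x+t_j),\qquad t_j=(j+\tfrac12)\delta .$$

For $0<x\le1$, (C.2) yields

$$\frac{|\psi(x)|}{\varphi(x)}\le C(\delta+x^2)\sum_{j\ge0}e^{-xt_j/\delta-t_j^2/(4\delta)}\le C(\sqrt\delta+x),$$

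because the sum is at most $C\min(1/x,\delta^{-1/2})$. Thus $|\psi|\le\varphi$ on a fixed interval $[-x_0,x_0]$ for all small $\delta$. Define

$$\mathbb P(y=1\mid x)=\frac12\Big(1+\frac{\psi(x)}{\varphi(x)}\Big)$$

on this interval, and let it be $\frac12$ elsewhere.

For $|u|\le x_0/2$, the density of $x+\delta(y-\frac12)$ is

$$\rho(u)+\tfrac12\big\{\psi(u-\delta/2)-\psi(u+\delta/2)-\Lambda(u)\big\}.$$

The expression in braces vanishes for $|u|>\delta/2$, by telescoping and symmetry. For $|u|<\delta/2$, it equals $-\sum_{j\in\mathbb Z}\Lambda(u+j\delta)$. Now $\tilde\Lambda(0)=0$ and $|\tilde\Lambda(k)|\le Ce^{2/\delta-|k|}$. Poisson summation therefore bounds this sum by $C\delta^{-1}e^{-(2\pi-2)/\delta}$.

The masses outside $[-x_0/2,x_0/2]$ are exponentially small as well. The density of $x+\delta(y-\frac12)$ is thus within $e^{-\kappa/\delta}$ of $\rho$ in $L^1$. Convolving with $\mathcal N(0,c^2)$ and using (C.3) proves the lemma. ∎
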